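# Sharp depth dependence of generalization bounds for physics-informed neural networks with unitary weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashimoto and Iwata derived Koopman-based generalization bounds for physics-informed neural networks (PINNs) in variational form (VPINNs), and concluded that unitary weight matrices are favorable. We study how far their bounds can be improved for tanh networks with unitary weights, depth $L$, and arbitrary width. For every polynomial differential operator in one variable, the worst-case Rademacher complexity of the PINN residual on $N$ points is $L^{\nu/2}\min\{1,(L^{1/3}/N)^{1/2}\}$, up to powers of $\log L$. The integer $\nu$ counts derivatives beyond the first. We also treat VPINNs and show that their advantage ends when the test functions become narrower than $L^{-1/2}$. In every dimension, we obtain width-independent Rademacher bounds, the sharp size of higher derivatives, and the sharp gap between training and test loss on a grid. The lower bounds come from an explicit network that repeats one rotation matrix.

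## 1 Introduction

A PINN solves a differential equation by minimizing the residual of a neural network at collocation points [1]. A VPINN first integrates the residual against test functions [2]. Both losses contain derivatives of the network, so generalization bounds for the network itself do not apply directly.

Norm-based bounds for standard networks favor weight matrices that are close to low rank [3, 4]. Koopman-based bounds have determinants in the denominator, and therefore also cover high-rank matrices [5]. Hashimoto and Iwata [6] extended these bounds to VPINNs and drew three conclusions: unitary weights can give a small generalization error, nonlinearity enlarges the bound exponentially, and VPINNs have an advantage over PINNs. The last conclusion rests on the divergence of their bound as the test functions shrink to points. All three are inferred from upper bounds, and the true complexity remains undetermined even for unitary weights.

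Other analyses do not determine it either. There are Rademacher bounds for Navier–Stokes PINNs [7] and parameter-counting bounds for derivatives of tanh networks [8]. Katende [9] proved lower bounds caused by oscillating coefficients, and Doumèche et al. [10] constructed overfitting PINNs with unconstrained weights. Higher derivatives of random networks are studied in [11, 12]. The expressivity of networks under spectral norm constraints is studied in [13–16]. We know of no earlier matching upper and lower bounds in the depth for PINNs with unitary weights.

In this paper, we prove such bounds. Our main construction prescribes the derivatives of a network of depth $L$ at about $L^{1/3}$ points, at their largest possible order of magnitude. It gives three results.

- Theorem 7 bounds the Rademacher complexity from both sides for every polynomial operator. The bounds match up to logarithms for one input variable. In higher dimensions they match for small samples ($N\le L^{1/3}$ for PINNs).
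- Theorem 8 determines the worst-case gap between the squared loss on a grid and its integral, in every dimension.
- Theorem 9 shows that the largest $L^q$ norm of the $m$th derivative is $L^{(m-1)/2-1/(6q)}$ up to logarithms, for $m,q\ge2$ and in every dimension.

The construction views a deep network as a differential equation with antisymmetric coupling, as in [19]. It uses strong damping to suppress that coupling, an idea familiar from the Zeno effect [18]. The upper bounds combine analytic continuation with an energy that does not grow through the layers. Depth-independent control of a higher-order seminorm appears in [17] for ReLU networks with $\infty$-norm constraints. Our energy estimate is related to the Córdoba–Córdoba inequality [20] and uses Picone's argument for Hardy inequalities. It concerns an operator of order greater than two, for which such inequalities can fail [21].

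**Notations.** We put $\delta=L^{-1/2}$ and $\ell=\log(3L)$. Constants, including those in $\lesssim$ and $\gtrsim$, may depend on the dimensions, the equation, and the shape of the test function. They never depend on the depth, the widths, the number of points, or the radius of the test function. A set is $r$-separated if its distinct points are at distance at least $r$.

## 2 Preliminaries

### 2.1 Networks with unitary weights

Let $\sigma$ be the elementwise hyperbolic tangent, and let $\Pi$ be the projection onto the first $\tilde d$ coordinates. We denote by $\mathcal U_L$ the class of maps $u:\mathbb R^d\to\mathbb R^{\tilde d}$ of the form

$$u(x)=\Pi\big(W_{L+1}\sigma(W_L\cdots\sigma(W_1x+b_1)\cdots+b_L)+b_{L+1}\big),\qquad W_l^*W_l=I,\quad |u(0)|\le1 .$$

The widths and biases are otherwise arbitrary. Let $\overline{\mathcal U}_L$ be the closure under locally uniform convergence. All proofs are in Appendix A.

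**Lemma 1.** *The class $\mathcal U_L$ does not change if $W_l^*W_l=I$ is weakened to $\|W_l\|\le1$. Its closure contains the networks in which some neurons use the identity instead of $\tanh$. In particular, $\overline{\mathcal U}_L\subseteq\overline{\mathcal U}_{L+1}$.*

### 2.2 Rademacher complexity and the Koopman-based bound

For a class $\mathcal V$ of real functions and independent uniform signs $\epsilon_n$, let

$$\hat R(\mathcal V,x_1,\dots,x_N)=\frac1N\,\mathrm E\sup_{V\in\mathcal V}\sum_{n=1}^N\epsilon_nV(x_n).$$

We use two standard facts.

**(R1)** If $V(x_n)=\langle G_V,k_n\rangle$ in a Hilbert space, with $\|G_V\|\le B$ and $\|k_n\|\le F$, then $\hat R\le BF/\sqrt N$. This follows from the Cauchy–Schwarz and Jensen inequalities.

**(R2)** If $h:\mathbb R^k\to\mathbb R$ is $A$-Lipschitz and $\mathcal F$ is a class of $\mathbb R^k$-valued functions with coordinate classes $\mathcal F_i$, then $\hat R(h\circ\mathcal F)\le\sqrt2A\sum_i\hat R(\mathcal F_i)$ [22].

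For a linear operator $\mathcal D$ and test functions $p_{x_n}$, the bound in [6] is (R1) with $F=\max_n\|\mathcal D^*p_{x_n}\|_{L^2}$. Their factor $B$ is an upper bound for $\sup\|u\|_{L^2}$. It contains the norms of the Koopman operators of the activations, divided by $\prod_l\det(W_l^*W_l)^{1/4}$. On $\mathcal U_L$, all these determinants equal one.

## 3 Problem setting

Let $\mathcal X=[0,1]^d$, and let

$$\mathcal D(u)=P\big(u,(\partial^\alpha u)_{1\le|\alpha|\le s}\big),$$

where $P$ is a real polynomial that depends on at least one derivative. Systems can be treated one equation at a time.

Give weight $0$ to $u$ and weight $|\alpha|-1$ to $\partial^\alpha u$. The *excess* $\nu$ of $\mathcal D$ is the largest total weight of a monomial of $P$. We denote by $P_\nu$ the sum of the monomials of weight $\nu$. We say that $\mathcal D$ has *divergence form* if

$$\mathcal D(u)=\sum_{|\alpha|\le\nu}\partial^\alpha[g_\alpha(u,\nabla u)]$$

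with polynomials $g_\alpha$.

**Example 1.** The following table includes the types of equations discussed in [6].

| Operator | Excess $\nu$ | Divergence form |
|---|---|---|
| Linear, of order $s$ | $s-1$ | yes |
| Hamilton–Jacobi, polynomial Hamiltonian | $0$ | yes |
| Navier–Stokes momentum equation | $1$ | yes |
| Monge–Ampère, $\det D^2u$ | $d$ | yes if $d\le2$ |
| $(\Delta u)^r$ | $r$ | yes if $r=1$ |

Fix a smooth function $p$ supported in the unit ball, with $\int p=1$. For $1\le c<\infty$, the VPINN residual is

$$V_u(x)=\int_{\mathbb R^d}\mathcal D(u)(y)\,c^dp(c(y-x))\,\mathrm dy .$$

For $c=\infty$, we put $V_u=\mathcal D(u)$, which is the PINN residual. The bounds in [6] hold for arbitrary collocation points, so we study

$$R(L,c,N)=\sup_{x_1,\dots,x_N\in\mathcal X}\hat R(\{V_u\mid u\in\mathcal U_L\},x_1,\dots,x_N).$$

We also consider the midpoint grid $\Gamma_n=\{(i-\frac12)/n\mid 1\le i\le n\}^d$, the type of grid used for quadrature in [6]. For a fixed bounded measurable function $f$, define

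$$\operatorname{Gap}(L,n)=\sup_{u\in\mathcal U_L}\bigg|\frac1{n^d}\sum_{x\in\Gamma_n}|\mathcal D(u)(x)-f(x)|^2-\int_{\mathcal X}|\mathcal D(u)-f|^2\bigg| .$$

## 4 Generalization bounds

We first bound the derivatives of all networks in $\mathcal U_L$. We then construct networks that attain these bounds, and apply both results to the residuals.

### 4.1 Upper bounds for derivatives

One layer can increase a small imaginary part $r$ only to $r+O(r^3)$. Hence $L$ layers preserve analyticity in a strip of width comparable to $\delta$.

**Lemma 2.** *Every $u\in\mathcal U_L$ extends holomorphically to $\{|\operatorname{Im}x|<\delta/3\}$. On $\{|\operatorname{Im}x|\le\delta/4\}$, we have $|\partial^\alpha u|\le C_\alpha\delta^{1-|\alpha|}$ for $|\alpha|\ge1$.*

Locally uniform convergence in $\mathcal U_L$ therefore implies convergence of all derivatives. Thus, the suprema in this paper do not change when $\mathcal U_L$ is replaced by $\overline{\mathcal U}_L$.

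Define the normalized jet $J_\delta u=(\delta^{|\alpha|-1}\partial^\alpha u)_{1\le|\alpha|\le s}$, and let $\mathcal J$ be the vector space in which it takes values. By Lemma 2, the jet is uniformly bounded, and on bounded sets

$$\delta^\nu\mathcal D(u)=P_\nu(u,J_\delta u)+O(\delta).\tag{1}$$

The next lemma limits the size of the set on which higher derivatives can be this large. For functions on $\mathbb R$, let

$$\Lambda h(x)=\int\frac{h(x)-h(x')}{|x-x'|^{4/3}}\,\mathrm dx',\qquad E(z)=\int z'\Lambda z' .$$

The operator $\Lambda$ is symmetric, and its Fourier symbol is a positive multiple of $|\xi|^{1/3}$.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Put $E_A(z)=E(z)+C_0A^{1/3}\int (z')^2$. If $z$ is smooth, $z'$ has compact support, and $|z'|\le A$, then $E_A(\tanh z)\le E_A(z)$.*

**Proposition 4.** *Let $g$ be a polynomial, $\chi\in C_c^\infty(\mathbb R^d)$, and $t\ge1/6$. Then every $u\in\mathcal U_L$ satisfies*

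$$\|\chi\,g(u,\nabla u)\|_{H^t}\le C_{g,\chi,t}\,(\ell\sqrt L)^{t-1/6}.$$

### 4.2 A network that attains the bounds

Let $T=\{t_j\}\subset[-1,1]$ be finite, and let $\kappa=1/(2L)$. The network has one identity neuron $X$ and one tanh neuron $z_j$ for each $t_j$. Starting from $X_0(x)=x$ and $z_{j,0}=0$, define

$$
\begin{aligned}
X_{l+1}&=X_l-\kappa\sum_j\Big(z_{j,l}+\frac\kappa2\,\Xi_l\Big), &\qquad \Xi_l&=\frac{X_l+X_{l+1}}2,\\
\tilde z_{j,l}&=z_{j,l}+\kappa\,\Xi_l-\kappa\,\Xi_l(t_j), & z_{j,l+1}&=\tanh\tilde z_{j,l}.
\end{aligned}\tag{2}
$$

The first line determines $X_{l+1}$ as a linear function of $(X_l,z_l)$. The linear map $(X_l,z_l)\mapsto(X_{l+1},(z_{j,l}+\kappa\Xi_l)_j)$ does not depend on $l$. It is orthogonal, because

$$X_{l+1}^2-X_l^2=2\Xi_l(X_{l+1}-X_l)=-\sum_j\big((z_{j,l}+\kappa\Xi_l)^2-z_{j,l}^2\big).$$

The numbers $-\kappa\Xi_l(t_j)$ are biases. They keep neuron $j$ at zero when the input is $t_j$.

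The mechanism is as follows. At the input $t_j$, neuron $j$ is undamped, and the rotation transfers a fixed share of the slope of $X$ to it. At other inputs, the neuron settles near $(3\kappa(x-t_j))^{1/3}$, and takes only about $L^{-1/3}$ of the slope. About $L^{1/3}$ neurons can therefore share the same $X$.

To describe the network near $t_j$, let $(A,B)$ solve

$$\dot A=-\tfrac12B,\qquad \dot B=\tfrac12A-\tfrac13B^3,\qquad (A,B)(0)=(y,0),\tag{3}$$

and put $\phi(y)=y-A(1)$. Since $A^2+B^2$ does not increase, $\phi$ is defined and smooth on $\mathbb R$. Linearization gives $\phi'(0)=1-\cos\frac12>0$.

**Lemma 5.** *Let $M\ge1$, let $T$ be $1/M$-separated, and assume $\rho:=ML^{-1/3}\le1/100$. Put $v(x)=x-X_L(x)+X_L(0)$. Then the following hold on $[-1,1]$.*

*(a) We have $|v|\le C\rho$ and*

$$0\le v'(x)\le\min\big\{\tfrac14,\ 2(\operatorname{dist}(x,T)/\delta)^{-2/3}\big\}+25\rho .$$

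*(b) If $t\in T$, $|y|\le K$, and $|t+\delta y|\le1$, then*

$$\big|\delta^{-1}(v(t+\delta y)-v(t))-\phi(y)\big|\le C_K\rho .$$

A bounded number of these networks, run in parallel, can switch any small jet on or off at each point.

**Proposition 6.** *There is a neighborhood $\mathcal O$ of $0$ in $\mathcal J$ such that for every $\varepsilon>0$ there is $\eta>0$ with the following property. Let $1\le M\le\eta L^{1/3}$, and let $Y\subset\mathcal X$ be a $1/M$-separated subset of the first coordinate axis. For all $S\subseteq Y$, $J\in\mathcal O$, and $|w|\le1$, some $u\in\overline{\mathcal U}_L$ satisfies*

$$|u-w|\le\varepsilon\ \text{ on }\mathcal X,\qquad |J_\delta u-J|\le\varepsilon\ \text{ on }S,\qquad |J_\delta u|\le\varepsilon\ \text{ on }Y\setminus S .$$

### 4.3 Rademacher complexity

The test function resolves frequencies up to about $c$, and the network contains frequencies up to about $\sqrt L$. The smaller of the two governs the complexity.

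**Theorem 7.** *Let $c\in[1,\infty]$ and $\mu=\min\{c,\sqrt L\}$. There is a constant $\mu_0$ such that, for $\mu\ge\mu_0$ and all $N$,*

$$R(L,c,N)\gtrsim\mu^\nu\min\bigg\{1,\sqrt{\frac{\mu^{2/3}}N}\bigg\}.$$

*If $c\ge\sqrt L$, or if $\mathcal D$ has divergence form, then*

$$R(L,c,N)\lesssim\mu^\nu\min\bigg\{1,\ \ell^{C}\sqrt{\frac{\mu^{d-1/3}}N}\bigg\}.$$

For $d=1$, the two bounds agree up to logarithms for all $N$. For any $d$, they agree up to constants when $N\le\mu^{2/3}$.

### 4.4 Grids and higher derivatives

The following two results are sharp up to logarithms in every dimension.

**Theorem 8.** *Assume that $\nu\ge1$ and that $P_\nu$ does not vanish identically on the jets of functions of $x_1$ alone. For sufficiently large $L$ and $1\le n\le\sqrt L/\ell^{2s+1}$,*

$$L^\nu\min\bigg\{1,\frac{L^{1/3}}n\bigg\}\lesssim\operatorname{Gap}(L,n)\lesssim L^\nu\min\bigg\{1,\ \ell^C\frac{L^{1/3}}n\bigg\}.$$

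The assumptions hold for the Poisson, heat, wave, and Navier–Stokes momentum equations, with $x_1$ a spatial variable. For these equations, the gap stays at its largest possible order until the grid has about $L^{d/3}$ points.

**Theorem 9.** *For each integer $m\ge2$, each $q\in[2,\infty]$, and sufficiently large $L$,*

$$L^{\frac{m-1}2-\frac1{6q}}\lesssim\sup_{u\in\mathcal U_L}\|\nabla^mu\|_{L^q(\mathcal X)}\lesssim\ell^{m}L^{\frac{m-1}2-\frac1{6q}},$$

*with constants that may depend on $m$.*

**Example 2.** The network used for the lower bound in Theorem 8 has a training loss larger than its test loss. The construction also produces overfitting. Consider $\partial_1u=f$ with a small constant $f>0$. Apply Proposition 6 in the variable $x_1$, with $w=0$, $J=f$, and $\varepsilon<f/2$. If $n\le\eta L^{1/3}$, we obtain a training loss of at most $\varepsilon^2$ on $\Gamma_n$. Since $|u|\le\varepsilon$, Jensen's inequality shows that the test loss is at least $(f-2\varepsilon)^2$.

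### 4.5 Comparison with the Koopman-based bound

For a linear operator of order $s$, the factor $F$ in Section 2.2 has order $c^{s+d/2}$. Thus, however well the Koopman norms are estimated, the bound of [6] on $\mathcal U_L$ has order at least $c^{s+d/2}/\sqrt N$. Theorem 7 improves it to

$$\ell^C\,\frac{\min\{c,\sqrt L\}^{\,s+d/2-7/6}}{\sqrt N}.$$

For $d=1$ and $N\ge\mu^{2/3}$, only the logarithm can be improved further. This bears on the three conclusions of [6] as follows.

**Unitary weights.** They give a bound that is independent of the width and polynomial in the depth, even for $c=\infty$. They do not give a depth-independent bound that tends to zero with $N$ for any polynomial PINN residual.

**Nonlinearity.** The power of $L$ is set by the excess, not by the degree. For $(\Delta u)^r$, the exponential factor $L^{r/2}$ is unavoidable. For $|\nabla u|^{2r}$, the degree affects only the constants.

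**VPINNs and PINNs.** The true complexity stays finite as $c\to\infty$. For $d=1$, divergence form, and $N\ge L^{1/3}$, a VPINN has smaller complexity than a PINN precisely when $c\ll\sqrt L$, up to logarithms.

## 5 Conclusion and limitation

We determined, up to logarithms, how depth affects physics-informed tanh networks with unitary weights. The Rademacher complexity is sharp for one input variable. The grid gap and the size of higher derivatives are sharp in every dimension.

For $d\ge2$ and $N\gg\mu^{2/3}$, the two sides of Theorem 7 differ by a power of $\mu$, and we do not know the correct exponent. We also do not know whether the logarithms are necessary. Our lower bounds allow arbitrary widths and concern chosen collocation points or grids. They do not show that a training algorithm finds the extremal networks.

## Appendix A: Proofs

### Proof of Lemma 1

If $\|W\|\le1$, then $x\mapsto(Wx,(I-W^*W)^{1/2}x)$ is an isometry. We carry the extra coordinates through the later layers with identity weight blocks, and discard them with $\Pi$. This proves the first assertion.

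Next, replace a neuron with input $z$ by $m$ neurons with input $z/\sqrt m$, and add their outputs with coefficients $1/\sqrt m$. Both linear maps have norm one, and $\sqrt m\tanh(z/\sqrt m)\to z$ locally uniformly. The last bias can be adjusted to keep $u(0)$ fixed. ∎

### Proof of Lemma 2

For real $a$ and $|b|\le1$,

$$|\operatorname{Im}\tanh(a+\mathrm ib)|=\frac{|\sin2b|}{\cosh2a+\cos2b}\le\tan|b|\le|b|(1+b^2).$$

Let $r_l$ be the Euclidean norm of the imaginary part after $l$ layers. The real affine maps do not increase this norm, so $r_{l+1}\le r_l(1+r_l^2)$ whenever $r_l\le1$. If $r_0<\delta/3$, induction gives $r_l\le r_0(1+1/L)^l<\delta$ for $l\le L$. Thus, no pole of $\tanh$ is met, and $|\operatorname{Im}u|\le\delta$.

Apply the interior derivative estimates for the harmonic function $\operatorname{Im}u$ on balls of radius $\delta/12$. The Cauchy–Riemann equations then give the bound on $\partial^\alpha u$. ∎

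### Proof of Lemma 3

We first prove that

$$\int w(y)\,y'\,\Lambda y'\,\mathrm dx\ \ge\ \frac34\int(\Lambda w)(y)\,|y'|^{7/3}\,\mathrm dx\tag{4}$$

for every smooth $y$ with compactly supported $y'$ and every bounded Lipschitz function $w\ge0$.

**Step 1: reduction to one level.** For a regular value $t$ of $y$, the set $y^{-1}(t)$ is finite. Put

$$m(t)=\sum_{y(x)=t}|y'(x)|^{4/3}.$$

By Sard's theorem, this defines $m$ almost everywhere, and $m$ is smooth near each regular value. The area formula gives $\int hm\,\mathrm dt=\int h(y)|y'|^{7/3}\mathrm dx$, so $m\in L^1$. For $h\in C_c^1$,

$$\Big|\int h'm\Big|=\Big|\int h(y)\,(|y'|^{1/3}y')'\Big|\le C_y\|h\|_\infty .$$

Hence $m$ has bounded variation, and $\iint|m(t)-m(t')|\,|t-t'|^{-4/3}<\infty$. Fubini's theorem now gives $\int w\Lambda m=\int m\Lambda w$. By the area formula applied to the left side of (4), it suffices to prove

$$\frac43\sum_{y(x)=t}\operatorname{sgn}(y'(x))\,\Lambda y'(x)\ge\Lambda m(t)\tag{5}$$

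for every regular value $t$. After subtracting a constant from $y$, we may take $t=0$. If $y$ has no zero, then $m(0)=0$, so $\Lambda m(0)\le0$ and (5) holds.

**Step 2: removal of the singularities.** Let $x_1<\dots<x_k$ be the zeros of $y$. Write $y'(x_i)=\varsigma_i\lambda_i$ with $\lambda_i>0$. The signs $\varsigma_i$ alternate. For small $\varepsilon>0$, put

$$D=\{x\mid \min_i|x-x_i|>\varepsilon\},\qquad \Sigma=\varepsilon^{-1/3}\sum_i\lambda_i,\qquad H(x)=\sum_i\frac{\varsigma_i}{|x-x_i|^{4/3}} .$$

As $\varepsilon\to0$, we have

$$\sum_i\varsigma_i\Lambda y'(x_i)=6\Sigma-\int_Dy'H+o(1),\qquad \Lambda m(0)=6\Sigma-\int_D\frac{|y'|^{7/3}}{|y|^{4/3}}+o(1).\tag{6}$$

The first formula follows from the definition of $\Lambda$. For the second, the definition and the area formula give

$$\Lambda m(0)=6\varepsilon^{-1/3}\sum_i\lambda_i^{4/3}-\int_{|y|>\varepsilon}|y'|^{7/3}|y|^{-4/3}+o(1).$$

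Near $x_i$, the integrand is $\lambda_i|x-x_i|^{-4/3}+O(|x-x_i|^{-1/3})$. The omitted interval extends $\varepsilon/\lambda_i+O(\varepsilon^2)$ on each side. Changing this radius to $\varepsilon$ gives (6).

**Step 3: proof of (5).** Let $r_-(x)$ and $r_+(x)$ be the distances from $x$ to the nearest zero on the left and on the right. They are infinite if there is no such zero. Put $I_\pm=\int_D|y|\,r_\pm^{-7/3}$. We have

$$-y(x)H'(x)=\frac43\,y(x)\sum_i\varsigma_i\operatorname{sgn}(x-x_i)\,|x-x_i|^{-7/3}.$$

On each side of $x$, the terms alternate in sign and decrease in size, and the nearest zero contributes positively. Therefore $-yH'\le\frac43|y|(r_-^{-7/3}+r_+^{-7/3})$. Also, $(yH)(x_i\pm\varepsilon)=\pm\lambda_i\varepsilon^{-1/3}+o(1)$. Integration by parts gives

$$\int_Dy'H\le-2\Sigma+\tfrac43(I_-+I_+)+o(1).\tag{7}$$

Let $h=|y|$. Apply Young's inequality $a^{7/3}\ge\frac73ab^{4/3}-\frac43b^{7/3}$ with $a=(h')_+/h$ and $b=1/r_-$, and multiply by $h$. We get

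$$(h')_+^{7/3}h^{-4/3}\ge\tfrac73h'r_-^{-4/3}-\tfrac43h\,r_-^{-7/3}.$$

Integration by parts on each component of $D$ gives $\int_Dh'r_-^{-4/3}=-\Sigma+\frac43I_-+o(1)$. The reflected argument applies to the negative part of $h'$ and to $r_+$. Adding the two estimates, we obtain

$$\int_D|y'|^{7/3}|y|^{-4/3}\ge-\tfrac{14}3\Sigma+\tfrac{16}9(I_-+I_+)+o(1).\tag{8}$$

By (6)–(8), the left side of (5) minus the right side is at least $(2+\frac83-\frac{14}3)\Sigma+o(1)=o(1)$. This proves (5), and hence (4).

**Step 4: application to tanh.** Let $Y(a)=a-\tanh a$. Define $w>0$ on $\mathbb R\setminus\{0\}$ by $w(Y(a))=2\coth^2a-1$, and put $y=Y(z)$. Wherever $z\ne0$, we have $w(y)y'=(z+\tanh z)'$.

The map $\psi(a)=(3Y(a))^{1/3}$ is an odd analytic diffeomorphism with $\psi'(0)=1$. Write

$$w(t)=2|3t|^{-2/3}+w_0(t).$$

Near zero, $w_0$ is an even analytic function of $\psi$, and hence a smooth function of $|t|^{2/3}$. Away from zero, $w_0$ and $w_0'$ are bounded. Thus $w_0$ is bounded and $2/3$-Hölder, so $|\Lambda w_0|\le C_0$ for an absolute constant $C_0$.

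The Fourier transform of $|t|^{-2/3}$ is a positive multiple of $|\xi|^{-1/3}$. Hence $\Lambda|t|^{-2/3}$ is a positive multiple of the Dirac mass. The standard mollifications $w^\tau$ of $w$ therefore satisfy $\Lambda w^\tau\ge-C_0$. They are bounded and Lipschitz, and $0\le w^\tau(t)\le C(1+|t|^{-2/3})$ uniformly in $\tau$.

Apply (4) to $w^\tau$. We have $|w^\tau(y)y'|\le C|z'|$, and $z'=0$ almost everywhere on $\{z=0\}$. Dominated convergence gives

$$E(z)-E(\tanh z)=\int(z+\tanh z)'\Lambda y'\ge-C_0\int|y'|^{7/3}.$$

Finally, $y'=z'\tanh^2z$, so

$$|y'|^{7/3}\le A^{1/3}(y')^2\le A^{1/3}\big((z')^2-((\tanh z)')^2\big).$$

The lemma follows. ∎

### Proof of Proposition 4

Choose $\gamma\in C_c^\infty(\mathbb R^d,\mathbb R^d)$ with $\gamma(x)=x$ on $[-1,1]^d$, and let $A$ be its Lipschitz constant. Restrict the network $u\circ\gamma$ to a line parallel to a coordinate axis. Every preactivation then satisfies the assumptions of Lemma 3.

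The form $E_A$ is nonnegative and quadratic, and it ignores additive constants. Its sum over the neurons of a layer is therefore preserved by $z\mapsto W_lz+b_l$. The sum is not increased by $\sigma$ or $\Pi$. Integrating over the lines and summing over the $d$ directions gives $\|u\circ\gamma-u(0)\|_{H^{7/6}}\le C$. The same argument applies to $u(\cdot+j)-u(j)$, so

$$\|\nabla u\|_{H^{1/6}(j+(-1,1)^d)}\le C\qquad(j\in\mathbb Z^d).$$

Let $G=\mathrm e^{-|x|^2}g(u,\nabla u)$. We have $|u(x)|\le1+|x|$ and $|\nabla u|\le C$. Composition with a Lipschitz function is bounded for the Gagliardo seminorm of $H^{1/6}$. A partition of unity therefore gives $\|G\|_{H^{1/6}}\le C$.

By Lemma 2, $G$ is holomorphic with uniform Gaussian decay on $\{|\operatorname{Im}x|\le\delta/4\}$. Shifting the contour in each coordinate and using Plancherel's theorem, we obtain

$$\int|\hat G(\xi)|^2\,\mathrm e^{\delta|\xi|_\infty/2}\,\mathrm d\xi\le C.$$

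If $C_t$ is large, the exponential weight dominates $(1+|\xi|)^{2t}$ for $|\xi|\ge C_t\ell/\delta$. At lower frequencies, we use the $H^{1/6}$ bound. Thus $\|G\|_{H^t}\lesssim(\ell/\delta)^{t-1/6}$. Multiplication by $\chi\mathrm e^{|x|^2}$ completes the proof. ∎

### Proof of Lemma 5

Let $p_l=X_l'$, $q_{j,l}=z_{j,l}'$, and $\xi_l=(p_l+p_{l+1})/2$. The layers are 1-Lipschitz, so $|p_l|,|\xi_l|\le1$. Differentiating (2) gives

$$p_{l+1}=p_l-\kappa\sum_j\Big(q_{j,l}+\frac\kappa2\xi_l\Big),\qquad q_{j,l+1}=\operatorname{sech}^2(\tilde z_{j,l})\,(q_{j,l}+\kappa\xi_l).\tag{9}$$

**(a)** We prove by induction that $p_l\ge1/2$ on $[-1,1]$. Suppose that this holds for $p_0,\dots,p_l$, where $l<L$. Then $\xi_m\ge1/2$ for $m<l$, and $0\le q_{j,m}\le\kappa m\le1/2$ for $m\le l$.

Fix $x>t_j$; the case $x<t_j$ is symmetric. Put $b=\kappa(x-t_j)/2\in(0,1]$. For $m<l$, we have $\tilde z_{j,m}(x)\ge z_{j,m}(x)+b$. Also, $\tanh a+b\ge a+b/2$ for $0\le a\le b^{1/3}$, because $\tanh a\ge a-a^3/3$. Hence

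$$\tilde z_{j,m}(x)\ge\min\{(m+1)b/2,\ b^{1/3}\}\qquad(m<l).$$

If $m<2b^{-2/3}$, then $q_{j,m+1}\le\kappa(m+1)\le3\kappa b^{-2/3}$. If $m\ge2b^{-2/3}$, then $\operatorname{sech}^2\tilde z_{j,m}\le1-b^{2/3}/2$, and (9) preserves the bound $3\kappa b^{-2/3}$. Consequently,

$$0\le q_{j,m}(x)\le\min\big\{\tfrac12,\ 4L^{-1/3}|x-t_j|^{-2/3}\big\}\qquad(m\le l).\tag{10}$$

Let $t_{j_0}$ be a point of $T$ nearest to $x$. There are at most $2M$ other points. On either side of $x$, the $k$th of them is at distance at least $k/(2M)$. Thus $\sum_{j\ne j_0}|x-t_j|^{-2/3}\le12M$, and

$$\sum_{j\ne j_0}q_{j,m}(x)+\frac{|T|\kappa}2\le49\rho .\tag{11}$$

We sum (9) over the layers and use $\kappa L=1/2$. By (10) and (11),

$$0\le1-p_{l+1}(x)\le\min\big\{\tfrac14,\ 2L^{-1/3}\operatorname{dist}(x,T)^{-2/3}\big\}+25\rho\le\tfrac12 .$$

This closes the induction and proves the bound on $v'=1-p_L$. Integrating it and using $|T|\le3M$ and $v(0)=0$ gives $|v|\le C\rho$.

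**(b)** We may assume $K\rho\le1/2$, since otherwise the assertion holds after enlarging $C_K$. Let $t=t_j$ and $x=t+\delta y$. Then $t_j$ is a nearest point of $T$ throughout the interval between $t$ and $x$. Put

$$A_l=\frac{X_l(x)-X_l(t)}\delta,\qquad B_l=\frac{z_{j,l}(x)}\delta .$$

Since $z_{j,l}(t)=0$, both are bounded by $K$. From (2), (11), and the Taylor expansion of $\tanh$, we obtain

$$A_{l+1}=A_l-\frac{B_l}{2L}+O_K\Big(\frac\rho L\Big),\qquad B_{l+1}=B_l+\frac1L\Big(\frac{A_l}2-\frac{B_l^3}3\Big)+O_K\Big(\frac1{L^2}\Big).$$

This is Euler's scheme for (3), with step $1/L$ and an error $O_K(\rho/L)$ in each step. The discrete Gronwall inequality gives $|A_L-A(1)|\le C_K\rho$. Since $\delta^{-1}(v(x)-v(t))=y-A_L$, this proves (b). ∎

### Proof of Proposition 6

Apply Lemma 5 with $T=\{0\}$ and $M=1$, and let $L\to\infty$. This gives $0\le\phi'(y)\le2|y|^{-2/3}$. Thus $\phi'$ is nonzero and tends to zero at both ends of $\mathbb R$. No nonzero exponential polynomial has this property, so $\phi',\dots,\phi^{(s)}$ are linearly independent.

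Let $k=\dim\mathcal J\ge d$. Consider the functions

$$h(y)=a\,\phi(\omega\cdot y+\tau),\qquad |a|=1,\quad|\omega|=(2k)^{-1/2},\quad\omega_1\ne0,\quad\tau\in\mathbb R .$$

Their jets of orders $1,\dots,s$ at the origin span $\mathcal J$. Indeed, suppose that $(\lambda_\alpha)$ annihilates all of them. Linear independence gives $\sum_{|\alpha|=m}(\lambda_\alpha\cdot a)\omega^\alpha=0$ for all admissible $m,a,\omega$. Hence every $\lambda_\alpha$ is zero.

Choose $h_1,\dots,h_k$, with parameters $(a_i,\omega^i,\tau_i)$, whose jets $J_1,\dots,J_k$ form a basis. Let

$$\mathcal O=\Big\{\sum_i\beta_iJ_i\ \Big|\ |\beta_i|<(2k)^{-1/2}\Big\}.$$

Given $J=\sum_i\beta_iJ_i\in\mathcal O$, let $v_i$ be the function in Lemma 5 for

$$T_i=\{\omega^i\cdot x-\tau_i\delta\mid x\in S\},\qquad M_i=M/|\omega_1^i| .$$

We have $|\omega^i\cdot x|\le2^{-1/2}$ on $\mathcal X$, and $\delta\le\delta M\le\eta$. Hence, for small $\eta$, the lemma applies with $\rho=O(\eta)$. Define

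$$u(x)=w+\sum_{i=1}^k\beta_ia_i\,v_i(\omega^i\cdot x).$$

This network runs $k$ copies of (2) and $k$ identity neurons in parallel. Its input and output matrices have Frobenius norm at most one, and $u(0)=w$. By Lemma 1, $u\in\overline{\mathcal U}_L$. By Lemma 5(a), $|u-w|=O(\eta)$ on $\mathcal X$.

For $x\in Y$, consider the function $y\mapsto\delta^{-1}(u(x+\delta y)-u(x))$ on the unit ball.

- If $x\in S$, Lemma 5(b) shows that it is within $O(\eta)$ of $\sum_i\beta_i(h_i(y)-h_i(0))$.
- If $x\notin S$, then $\omega^i\cdot(x+\delta y)$ is at distance at least $1/(2M_i)$ from $T_i$. Lemma 5(a) shows that the function is $O(\eta)$.

By Lemma 2, its derivatives of order $s+1$ are uniformly bounded. Interpolation between $C^0$ and $C^{s+1}$ shows that the errors in its derivatives of order at most $s$ tend to zero uniformly as $\eta\to0$. Its jet at the origin is $J_\delta u(x)$, which proves the proposition. ∎

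### Proof of Theorem 7

**Lower bound.** The polynomial $P_\nu(w,J)-P_\nu(w,0)$ is not zero. Choose $|w|\le1$ and $J\in\mathcal O$ at which it has a value $4\gamma\ne0$.

Let $L'=\lfloor\min\{L,\theta c^2\}\rfloor$ for a small constant $\theta>0$. Then $L'$ is comparable to $\mu^2$, and $\overline{\mathcal U}_{L'}\subseteq\overline{\mathcal U}_L$. In this part of the proof, put $\delta=(L')^{-1/2}$.

For $u\in\overline{\mathcal U}_{L'}$, Lemma 2 shows that $\delta^\nu\mathcal D(u)$ is $C/\delta$-Lipschitz on $[-1,2]^d$. Together with (1) and $\int p=1$, this gives

$$\delta^\nu V_u=P_\nu(u,J_\delta u)+O(\delta+\sqrt\theta)\quad\text{on }\mathcal X .$$

Choose $\varepsilon$ and $\theta$ small, take $\eta$ from Proposition 6, and then choose $\mu_0$ large. Let $M=\min\{N,\lfloor\eta(L')^{1/3}\rfloor\}$ and $y_j=(j/M,0,\dots,0)$ for $1\le j\le M$. For each subset $S$ of these points, Proposition 6 gives a network $u_S$ such that

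$$\big|\delta^\nu V_{u_S}(y_j)-P_\nu(w,0)-4\gamma\mathbf 1_S(y_j)\big|\le|\gamma|\qquad(1\le j\le M).$$

Place the $N$ collocation points at the $y_j$, using each at least $\lfloor N/M\rfloor$ times. Let $Z_j$ be the sum of the Rademacher signs at $y_j$, and take $S=\{y_j\mid\gamma Z_j>0\}$. Then

$$\sum_jZ_j\big(\delta^\nu V_{u_S}(y_j)-P_\nu(w,0)-2\gamma\big)\ge|\gamma|\sum_j|Z_j| .$$

We have $\mathrm EZ_j=0$, and Khintchine's inequality gives $\mathrm E|Z_j|\gtrsim\sqrt{N/M}$. Hence $R(L,c,N)\gtrsim\delta^{-\nu}\sqrt{M/N}$, which is the lower bound.

**Upper bound.** We return to $\delta=L^{-1/2}$. Let $\chi\in C_c^\infty$ equal one near $[-1,2]^d$. Fix a polynomial $g$ and a multi-index $\alpha$, and put $G=\chi g(u,\nabla u)$ and $\Omega=\ell\sqrt L$. By Proposition 4, $\int|\hat G|^2\varpi\le C$ for the weight

$$\varpi(\xi)=(1+|\xi|)^{1/3}(1+|\xi|/\Omega)^{2|\alpha|+d}.$$

In this Hilbert space, consider the functional $G\mapsto\int\partial^\alpha G(y)\,c^dp(c(y-x))\,\mathrm dy$, understood as $\partial^\alpha G(x)$ when $c=\infty$. Its squared norm is at most

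$$C\int\frac{|\xi|^{2|\alpha|}\,|\hat p(\xi/c)|^2}{\varpi(\xi)}\,\mathrm d\xi\lesssim\min\{c,\Omega\}^{2|\alpha|+d-1/3}.$$

By (R1), the corresponding class has complexity at most

$$C(\ell\mu)^{|\alpha|+d/2-1/6}/\sqrt N.\tag{12}$$

Its elements are also bounded by $C\mu^{|\alpha|}$: we either move the derivatives to the test function or use Lemma 2. Summing over $|\alpha|\le\nu$ proves the upper bound for divergence form.

Now let $\mathcal D$ be general and $c=\infty$. On $[-1,2]^d$, the function $\delta^\nu\mathcal D(u)$ is a polynomial with uniformly bounded coefficients in the bounded vector $(u,J_\delta u)$. It is therefore uniformly bounded, and uniformly Lipschitz in this vector. By (12), each coordinate class has complexity at most $C\ell^CL^{d/4-1/12}/\sqrt N$. Now (R2) proves the upper bound for all points in $[-1,2]^d$.

Finally, let $\sqrt L\le c<\infty$. Then $V_u(x)=\int p(y)\,\mathcal D(u)(x+y/c)\,\mathrm dy$. We apply the bound for $c=\infty$ to the points $x_n+y/c$, and integrate it against $|p(y)|$. ∎

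### Proof of Theorem 9

For $m\ge2$, Proposition 4 with $t=m-1$ gives

$$\|\delta^{m-1}\nabla^mu\|_{L^2(K)}^2\le C_{K,m}\,\ell^{2m}L^{-1/6}\tag{13}$$

on each compact set $K$. Interpolation with the uniform bound of Lemma 2 proves the upper bound.

For the lower bound, apply Proposition 6 in the variable $x_1$, with $s=m$. Choose a jet whose $m$th component is nonzero, and let $S=Y$ consist of $\lfloor\eta L^{1/3}\rfloor$ equally spaced points. Then $\delta^{m-1}|\partial_1^mu|\gtrsim1$ whenever $x_1\in Y$.

By Lemma 2, this inequality persists on an interval of length comparable to $\delta$ around each point of $Y$. These intervals are disjoint, and their total length in $[0,1]$ is at least a constant times $L^{1/3}\delta=L^{-1/6}$. The lower bound follows. ∎

### Proof of Theorem 8

Put $b_u=\sum_{m=2}^s\delta^{m-1}|\nabla^mu|$. Since $\nu\ge1$, every monomial of $P_\nu$ contains a derivative of order at least two. By (1),

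$$|\mathcal D(u)-f|^2\lesssim L^\nu(b_u^2+L^{-1})\lesssim L^\nu\quad\text{on }\mathcal X .$$

Hence, by (13),

$$\int_{\mathcal X}|\mathcal D(u)-f|^2\lesssim\ell^{2s}L^{\nu-1/6}.\tag{14}$$

**Upper bound.** Each derivative of order $m\le s$ is a linear combination of the derivatives $(k\cdot\nabla)^m$, where $k$ ranges over a fixed finite set of nonzero integer vectors. For each such $k$, the grid is covered by $O(n^{d-1})$ lines with direction $k$. The nodes on each line are $\delta$-separated, because $n\le\sqrt L$.

Parametrize one of these lines by arc length. Up to an additive constant, the restriction $\tilde u$ of $u$ belongs to the class $\mathcal U_L$ with one input variable. Let $h=\delta^{m-1}\tilde u^{(m)}$ with $2\le m\le s$. Apply the one-dimensional Sobolev inequality on disjoint intervals of length $\delta$ around the nodes. Together with (13), this gives

$$\sum_{\text{nodes}}|h|^2\lesssim\delta^{-1}\big(\|h\|_{L^2(K)}^2+\|\delta h'\|_{L^2(K)}^2\big)\lesssim\ell^{2s+2}L^{1/3},$$

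where $K$ is a fixed bounded interval. Summing over the lines yields

$$n^{-d}\sum_{x\in\Gamma_n}b_u(x)^2\lesssim\ell^{2s+2}L^{1/3}/n .$$

Since $L^{-1/6}\le L^{1/3}/n$, both the training loss and the test loss are $O(\ell^{2s+2}L^{\nu+1/3}/n)$. Both are also $O(L^\nu)$, and the upper bound follows.

**Lower bound.** Apply Proposition 6 in the variable $x_1$. By assumption, we can choose $w$ and $J$ with $P_\nu(w,J)\ne0$.

Let $M=\min\{n,\lfloor\eta L^{1/3}\rfloor\}$, and let $S=Y$ consist of every $\lceil n/M\rceil$th grid abscissa, starting with the first. This set is $1/M$-separated and has at least $M/2$ points. By (1), the resulting network satisfies $|\mathcal D(u)-f|^2\gtrsim L^\nu$ at every node whose first coordinate lies in $Y$. Its training loss is therefore at least a constant times

$$L^\nu M/n\gtrsim L^\nu\min\{1,L^{1/3}/n\}.$$

For $n\le\sqrt L/\ell^{2s+1}$ and large $L$, the test loss (14) is at most half of this training loss. This proves the lower bound. ∎
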